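# Optimal tests and quantile estimates with o(√n) unknown parameters: substitution without discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal tests against nonlinear and ARCH alternatives are usually justified by discretizing the estimate of the unknown parameter, a device tied to a fixed dimension. We replace it by an inequality for sums of functions of residuals. The inequality involves neither the number $p$ of parameters nor any smoothness of the function. It requires a regular innovation density, and fitted values and weights that are Lipschitz in the innovations.

We apply it to uniformly stable autoregressions whose i.i.d. innovations have a regular density and eight moments. If the density is known, the score test computed from least squares residuals is locally asymptotically optimal when $p^2/n\to0$, even for a discontinuous score. Contrasts of M-estimates with a bounded monotone score, including regression quantiles, are asymptotically normal when $(p\log n)^2/n\to0$. For quantile regression with independent heteroscedastic errors and a balanced fixed design, a separate argument gives asymptotic normality under the sharp condition $p^2/n\to0$. The earlier results known to us for discontinuous scores and general designs need $p^3/n\to0$.

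*Keywords:* local asymptotic normality, discrete estimates, increasing dimension, regression quantiles, autoregression, ARCH alternatives.

## 1. Introduction

Many economic and financial series are described through a conditional mean and a conditional scale,
$$Y_i=T(Z_i)+V(Z_i)\epsilon_i .$$
Here $Z_i$ collects lagged values and covariates, and the $\epsilon_i$ are i.i.d. with density $f$. Extending Hwang and Basawa (2001), Lounis (2012) tests a parametric form of $(T,V)$ against alternatives at distance $n^{-1/2}$. We study the null hypothesis used in the examples of that paper,
$$H_0:\quad Y_i=\rho^\top Z_i+\sigma\epsilon_i,\qquad \rho\in\mathbb R^p,\tag{1.1}$$
against the nonlinear and ARCH alternatives
$$H_1^{(n)}:\quad Y_i=\rho^\top Z_i+hn^{-1/2}G_i+(\sigma+hn^{-1/2}S_i)\epsilon_i,\tag{1.2}$$
where $G_i$ and $S_i$ are given functions of the past. We let $p$ grow with $n$.

The central sequence of this problem is made of sums $n^{-1/2}\sum w_i\psi(\epsilon_i)$, and one must know what happens to them when residuals replace the innovations. Lounis treats fixed $p$ and twice differentiable $\psi$. He uses the discrete estimates of Le Cam (1960) and Kreiss (1987, Lemma 4.4), which take boundedly many local values, so that a union bound suffices.

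In dimension $p$ the number of such values is exponential in $p$. If $\psi$ has a jump, the remainder at one parameter value has order $(p/n)^{1/4}$, and a union bound multiplies it by $\sqrt p$. Entropy arguments have the same cost. This explains the condition $p^3/n\to0$, which also appears in the theory of M-estimates, since their estimating equations are sums of the same kind.

That theory began with Huber (1973). For smooth scores and independent data, Portnoy (1985) and Mammen (1989) went well beyond $p=n^{1/3}$. Mammen (1996) treated the empirical distribution of the residuals of smooth estimates in a fixed design up to $p\asymp\sqrt n$. For scores with jumps and general designs, the results known to us require at least $p^3/n\to0$ (Welsh, 1989; He and Shao, 2000; Belloni et al., 2019; Pan and Zhou, 2021). He et al. (2023) reach $p^{8/3}/n\to0$ by changing the estimator. The order $\sqrt n$ has been reached, up to logarithms, for sparse designs such as fixed effects (Galvao et al., 2020) and partitioning bases (Cattaneo et al., 2024). For autoregressions of growing order, see Berk (1974) and Lee and Wei (1999).

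We reach the order $\sqrt n$ for dense designs and for lagged dependent variables, with one logarithm lost for M-estimates in the latter case. The main idea is to write the remainder as a divergence on the sample space. Its variance can then be computed at the estimate itself, and no supremum over the parameter is taken.

Several tools are borrowed. The variance identity for a divergence is classical in Malliavin calculus (Nualart, 2006) and was developed for Gaussian regression by Bellec and Zhang (2021). Chen et al. (2022) use stability of an estimate in place of sample splitting. The smoothed loss that we use inside one proof is that of Fernandes et al. (2021). The proof of Theorem 3.3 starts from an invariance property due to Koenker and Bassett (1978).

Section 2 states the basic inequality. Section 3 applies it to the estimates and links the true and estimated central sequences. Section 4 constructs the optimal test. Section 5 shows that the expansions fail when $p\asymp\sqrt n$. The proofs are in Section 6.

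## 2. The substitution inequality

### 2.1 Notations and assumptions

All objects may depend on $n$, except $f$, $\sigma$ and the positive constants $c,C$, whose values may change between lines. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm.

The vector $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ is independent of a $\sigma$-field $\mathcal F_0$, which carries the initial values and the exogenous covariates. Lipschitz properties and the derivatives $\partial_i,\nabla$ refer to $\epsilon$, with $\mathcal F_0$ held fixed. A sequence $w_i$ is *predictable* if $w_i$ depends only on $\mathcal F_0$ and $\epsilon_1,\dots,\epsilon_{i-1}$.

Put $M_f=\dot f/f$ and $N_f(x)=1+xM_f(x)$. For $q\ge0$, assumption $(F_q)$ has two parts.

- **(F.1)** $f$ is positive and absolutely continuous, $\dot f$ has bounded variation, $\int(1+|x|)^{q+2}|d\dot f|(x)<\infty$, and $\mathbb E|\epsilon_1|^{2q+2}<\infty$.
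- **(F.2)** Let $\kappa(y)=(1+|y|)^qf(y)+(1+|y|)^{q+1}|\dot f(y)|$. The integral of $\kappa$ over $[x,\infty)$ for $x\ge0$, and over $(-\infty,x]$ for $x\le0$, is at most $C(1+|x|)^{q+1}f(x)$.

The normal, logistic and Laplace densities satisfy $(F_q)$ for all $q$. The Student density does when it has more than $2q+2$ degrees of freedom (see the Appendix).

Let $\psi$ be a Borel function with $|\psi(x)|\le C(1+|x|)^q$. Under $(F_q)$, for $|a|,|b|\le1/2$,
$$\mu(a,b):=\mathbb E\,\psi\Big(\frac{\epsilon_1-a}{1+b}\Big)=\mu(0,0)+a\,\mathbb E[\psi M_f]+b\,\mathbb E[\psi N_f]+O(a^2+b^2).\tag{2.1}$$

In any location-scale model the residuals have the form $\hat\epsilon_i=(\epsilon_i-a_i)/(1+b_i)$, where $a_i,b_i$ depend on the whole sample. The next condition takes the place of discreteness.

- **(S)** There are $\gamma_n\to0$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that the restrictions of all the $a_i,b_i$ to $\Omega_n$ are bounded by $\gamma_n$ and $\gamma_n$-Lipschitz.

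Derivatives on $\Omega_n$ are those of a Lipschitz extension. Almost everywhere on $\Omega_n$ they do not depend on the extension, and they agree with the ordinary derivatives where these exist.

### 2.2 Main result

**Theorem 2.1.** *Assume $(F_q)$ and (S), and let $\psi$ be as above. Let $w_i$ be predictable, locally Lipschitz vectors of any dimension, with $W_n^2=\sum_{i\le n}\mathbb E(|w_i|^2+|\nabla w_i|^2)<\infty$. Put $K_i=(1+|\epsilon_i|)^{q+1}$. Then, on $\Omega_n$,*
$$\Big|\sum_{i=1}^nw_i\big\{\psi(\hat\epsilon_i)-\psi(\epsilon_i)-\mu(a_i,b_i)+\mu(0,0)\big\}\Big|\le C\sum_{i=1}^n|w_i|K_i\big(|\partial_ia_i|+|\partial_ib_i|\big)+o_P(W_n).\tag{2.2}$$
*The same holds for a sequence $\psi_n$ that obeys a common growth bound and converges in $L^2_{\rm loc}(\mathbb R)$.*

The sum on the right measures only the effect of each innovation on its own fitted value. In a regression it behaves like the trace of the hat matrix, which is $p$.

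## 3. Estimation of the parameters and the link between the central sequences

### Assumptions

In model (1.1), let $Z$ be the $n\times p$ matrix with predictable rows $Z_i^\top$, and put $\Sigma_n=Z^\top Z/n$. Let $\zeta_n\ge\sqrt p$ be a deterministic sequence.

- **(Z.1)** For each column $k$ there is a deterministic, nonnegative, strictly lower triangular matrix $B^{(k)}$ with $\|B^{(k)}\|\le C$ and $|Z_{ik}(x)-Z_{ik}(x')|\le\sum_jB^{(k)}_{ij}|x_j-x_j'|$.
- **(Z.2)** $\mathbb E\operatorname{tr}\Sigma_n\le Cp$. With probability tending to one, $cI\preceq\Sigma_n\preceq CI$ and $\max_i|Z_i|\le\zeta_n$.
- **(Z.3)** With probability tending to one, $\#\{i:|v^\top Z_i|\ge c\}\ge cn$ for all unit vectors $v$.

Real weights $w_i$ are *admissible* if they are predictable and locally Lipschitz, $W_n^2=O(n)$, and $\|n^{-1}\sum|w_i|Z_iZ_i^\top\|=O_P(1)$. A bar denotes an average over $i\le n$.

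### Least squares residuals

Let $\hat\rho$ be the least squares estimate, $\hat\sigma^2$ the mean squared residual, and $\hat\epsilon_i=(Y_i-\hat\rho^\top Z_i)/\hat\sigma$.

**Theorem 3.1.** *Assume $(F_q)$, (Z.1), (Z.2) and $p\zeta_n^2=o(n)$. Let $\epsilon_1$ have mean $0$, variance $1$ and a finite fourth moment. For admissible weights and every Borel $\psi$ with $|\psi(x)|\le C(1+|x|)^q$,*
$$\frac1{\sqrt n}\sum_{i=1}^nw_i\{\psi(\hat\epsilon_i)-\psi(\epsilon_i)\}=\mathbb E[\psi M_f]\,\overline{wZ}^\top\frac{\sqrt n(\hat\rho-\rho)}\sigma+\mathbb E[\psi N_f]\,\bar w\,\frac{\sqrt n(\hat\sigma-\sigma)}\sigma+o_P(1).\tag{3.1}$$
*Moreover,*
$$\Big|\sum_{i=1}^nZ_i\{\psi(\hat\epsilon_i)-\psi(\epsilon_i)\}\Big|=O_P(\sqrt{np}).\tag{3.2}$$

Formula (3.1) plays the role of Propositions 3.1 and 3.2 of Lounis (2012).

### M-estimates with a discontinuous score

Absorb $\sigma$ into $f$, so that $\sigma=1$. Let $\varphi$ be a fixed bounded, nondecreasing, nonconstant function with $\mathbb E\varphi(\epsilon_1)=0$. Let $\varrho$ be a primitive of $\varphi$, and put $\lambda=\int f\,d\varphi>0$. Regression quantiles correspond to $\varphi(x)=\tau-1\{x\le0\}$.

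**Theorem 3.2.** *Assume $(F_0)$, (Z.1)–(Z.3) and $\zeta_n^2+p\log n=o(\sqrt n)$. Let $v$ be a deterministic vector of bounded norm such that $w_i=v^\top Z_i$ is admissible. Every minimizer $\check\rho$ of $\sum\varrho(Y_i-\rho^\top Z_i)$ satisfies*
$$\lambda\sqrt n\,v^\top\Sigma_n(\check\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^nv^\top Z_i\,\varphi(\epsilon_i)+o_P(1).$$

For regression quantiles in a fixed design, the logarithm can be removed and the errors need not be identically distributed.

**Theorem 3.3.** *Let $Y_i=\rho^\top Z_i+\epsilon_i$, with deterministic $Z_i$ and independent $\epsilon_i$. Suppose that their distribution functions satisfy $F_i(0)=\tau$ for a fixed $\tau\in(0,1)$. Suppose that on a fixed neighbourhood of $0$ they have densities $f_i$ which are bounded by $C$ and $C$-Lipschitz. For a unit vector $v$ put $\Gamma_n=n^{-1}\sum f_i(0)Z_iZ_i^\top$ and $w_i=v^\top\Gamma_n^{-1}Z_i$. Assume*
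$$\Gamma_n\succeq cI,\qquad \Big\|\frac1n\sum(1+|w_i|)Z_iZ_i^\top\Big\|\le C,\qquad\max_i|Z_i|\le\zeta_n,\qquad p\zeta_n^2=o(n).$$
*Then every $\tau$-th regression quantile $\check\rho$ satisfies*
$$\sqrt n\,v^\top(\check\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^nw_i(\tau-1\{\epsilon_i\le0\})+O_P\big((p/n)^{1/4}+\zeta_n\sqrt{p/n}\big).\tag{3.3}$$
*In particular, the left side divided by $\{\tau(1-\tau)\overline{w^2}\}^{1/2}$ tends in law to $\mathcal N(0,1)$.*

Call the design *balanced* if $\Gamma_n\succeq cI$, $\max_i|Z_i|^2=O(p)$ and $\sup_{|v|=1}n^{-1}\sum|v^\top Z_i|^3=O(1)$. By Hölder's inequality, the theorem then applies to every contrast as soon as $p^2/n\to0$.

### Sufficient conditions in the AR(m) model

- **(AR)** $Y_i=\rho_0+\sum_{j=1}^m\rho_jY_{i-j}+\sigma\epsilon_i$ is causal and stationary, $\mathbb E\epsilon_1^8<\infty$, and $1\le m=o(\sqrt n)$. Writing $(1-\sum_{j\ge1}\rho_jz^j)^{-1}=\sum_l\pi_lz^l$, we have $\sum_{j\ge0}|\rho_j|+\sum_l|\pi_l|\le C$.

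The last bound holds, for instance, if $\rho_0$ is bounded and $\sum_{j\ge1}|\rho_j|\le1-c$. Take $p=m+1$ and
$$Z_i=(1,Y_{i-1}-\mathbb EY_0,\dots,Y_{i-m}-\mathbb EY_0)^\top,\qquad\Sigma=\mathbb EZ_1Z_1^\top.$$
From now on $\rho$ is the coefficient vector of this $Z_i$. The centring changes neither the residuals nor the estimated slopes.

Fix $s$. A function $G$ on $\mathbb R^s$ is *regular* if $|G(y)-G(y')|\le C(1+|y|+|y'|)|y-y'|$. We write $G_i=G(Y_{i-1},\dots,Y_{i-s})$. The ARCH direction $Y_{i-1}^2$ is of this kind.

**Proposition 3.4.** *Under (AR), the eigenvalues of $\Sigma$ lie in $[c,C]$, and (Z.1)–(Z.3) hold with some $\zeta_n^2=o(\sqrt n)$. Let $w_i=v^\top Z_i+G_i$, with $v$ deterministic and bounded and $G$ fixed and regular. These weights are admissible and have bounded fourth moments. If $w_i'$ is another such sequence, then*
$$\mathbb E\,|\overline{wZ}-\mathbb Ew_1Z_1|^2\le Cp/n,\qquad\overline{ww'}-\mathbb Ew_1w_1'=o_P(1).\tag{3.4}$$

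**Corollary 3.5.** *Assume (AR) with $\sigma=1$, $(F_0)$ and $m\log n=o(\sqrt n)$. For $\varphi$ and $\check\rho$ as in Theorem 3.2 and any deterministic unit vectors $v$,*
$$\frac{\sqrt n\,v^\top(\check\rho-\rho)}{(v^\top\Sigma^{-1}v)^{1/2}}\ \xrightarrow{\ \mathcal D\ }\ \mathcal N\big(0,\ \mathbb E\varphi^2(\epsilon_1)/\lambda^2\big).$$

## 4. Optimal test

Let $f$ be known, with mean $0$ and variance $1$. Let $G,S$ be fixed regular functions, with $S$ bounded below. Put
$$I_f=\mathbb EM_f^2,\quad c_f=\mathbb E[M_fN_f]/I_f,\quad N_f^\perp=N_f-c_fM_f,\quad J_f=\mathbb E(N_f^\perp)^2,\quad\tilde G=G+c_fS.$$
Let $\hat g_i$ be the least squares residuals of $\tilde G_i$ on $Z_i$, and let $\hat s_i=S_i-\bar S$. With the residuals $\hat\epsilon_i$ of Theorem 3.1, the test statistic is
$$T_n=-\frac{\sum_i\{\hat g_iM_f(\hat\epsilon_i)+\hat s_iN_f^\perp(\hat\epsilon_i)\}}{\big(I_f\sum_i\hat g_i^2+J_f\sum_i\hat s_i^2\big)^{1/2}} .$$
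The corresponding population quantities are
$$\beta=\Sigma^{-1}\mathbb EZ_1\tilde G_1,\quad g_i=\tilde G_i-\beta^\top Z_i,\quad s_i=S_i-\mathbb ES_1,\quad\tau_n^2=(I_f\mathbb Eg_1^2+J_f\mathbb Es_1^2)/\sigma^2.$$

For $h\ge0$ and $\theta\in\mathbb R^{p+1}$, let $P_{h,\theta}$ be the law of (1.2) for $1\le i\le n$, with $(\rho,\sigma)$ replaced by $(\rho,\sigma)+\theta/\sqrt n$. The law of the initial values is left unchanged. Put $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

**Theorem 4.1.** *Assume (AR), $(F_q)$, $|M_f(x)|+|N_f(x)|\le C(1+|x|)^q$ and $\liminf\tau_n>0$. For every $h\ge0$ and every bounded sequence $\theta$,*
$$P_{h,\theta}(T_n>z_\alpha)=1-\Phi(z_\alpha-h\tau_n)+o(1).\tag{4.1}$$
*If a test has asymptotic level at most $\alpha$ under $P_{0,\theta}$ for every bounded sequence $\theta$, its power under $P_{h,\theta}$ is at most the right side of (4.1).*

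This is optimality in the sense of Choi, Hall and Schick (1996). It covers Laplace innovations, whose score is discontinuous.

**Remark 4.2.** When $(\rho,\sigma)$ is known, the best power has $\tau_n^2$ replaced by $(I_f\mathbb E\tilde G_1^2+J_f\mathbb ES_1^2)/\sigma^2$. This is larger unless $\beta=0$ and $\mathbb ES_1=0$. Lounis (2012, Theorem 4.1) proposes a modified estimate to recover the known-parameter power. Its definition involves the true parameter, and Theorem 4.1 shows that no test computed from the data can recover that power in general.

## 5. Examples at the boundary

In both examples $p/\sqrt n\to\vartheta\in(0,\infty)$.

**Example 1: autoregression.** Fit an AR($m$) model to standard Gaussian white noise, and take $w_i=1$ and $\psi(x)=x^2$. Then $\mathbb E[\psi M_f]=0$ and $\mathbb E[\psi N_f]=-2$. Since $n\hat\sigma^2=|\epsilon|^2-|Z\hat\rho|^2$, the remainder in (3.1) equals
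$$-n^{-1/2}\{|Z\hat\rho|^2+n(\hat\sigma-1)^2\}.$$
We have $|Z\hat\rho|^2\ge|Z^\top\epsilon|^2/(n\|\Sigma_n\|)$. Here $\|\Sigma_n\|=O_P(1)$, because $\mathbb E|\Sigma_n-I|^2\le Cp^2/n$. Also $\mathbb E|Z^\top\epsilon|^2=np$, and Burkholder's inequality gives $\mathbb E|Z^\top\epsilon|^4\le Cn^2p^2$. By the Paley–Zygmund inequality the remainder does not tend to zero, so (3.1) fails.

**Example 2: median regression.** Take $p$ groups of size $2l+1$, and let $Z_i$ be $\sqrt p$ times the vector of group indicators. Let $\epsilon_i+\log2$ be standard exponential, $\tau=1/2$ and $v=p^{-1/2}(1,\dots,1)^\top$. Then $w_i=2$ and $\zeta_n^2=p$, so only the growth condition of Theorem 3.3 fails.

The contrast $v^\top(\check\rho-\rho)$ is the average of the $p$ group medians of the errors. Each has the law of $\sum_{j=l+1}^{2l+1}E_j/j-\log2$, with independent standard exponential $E_j$. Its mean is $\{2(2l+1)\}^{-1}+O(l^{-2})$ and its variance is asymptotic to $(2l+1)^{-1}$. Lyapunov's theorem gives
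$$\sqrt n\,v^\top(\check\rho-\rho)\xrightarrow{\ \mathcal D\ }\mathcal N(\vartheta/2,1),$$
so the conclusion of Theorem 3.3 fails.

These examples do not exclude bias-corrected procedures for larger $p$. We do not know whether the logarithm in Theorem 3.2 is needed.

## 6. Proofs of the results

We write $\zeta=\zeta_n$ and $\gamma=\gamma_n$, and take $n$ large.

### Proof of Theorem 2.1

Fix $\mathcal F_0$. By McShane's extension theorem followed by truncation, extend each $a_i,b_i$ to $\mathbb R^n$ with the same bound and Lipschitz constant $\gamma\le1/2$. For $t=(a,b)$ put
$$z_t(x)=\frac{x-a}{1+b},\qquad f_t(u)=(1+b)f(a+(1+b)u),$$
$$g(x,t)=\psi(z_t(x))-\psi(x)-\mu(t)+\mu(0),\qquad H(x,t)=\int_{-\infty}^xg(y,t)f(y)\,dy .$$

*Regularity of $H$.* The second $t$-derivatives of $f_t$ involve only $(1+|u|)\dot f$ and $(1+u^2)\,d\dot f$. Hence $(F_q)$ gives
$$\int(1+|u|)^q\,|\nabla_tf_t(u)-\nabla_tf_{t'}(u)|\,du\le C|t-t'|,$$
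first for smooth $f$ and then by mollification. As $\mu(t)=\int\psi f_t$, this proves (2.1). It also shows that $\Psi(z,t)=\int_{-\infty}^z\psi f_t$ has a jointly continuous gradient in $t$.

Now $\int_{-\infty}^x\psi(z_t(y))f(y)dy=\Psi(z_t(x),t)$. Consider a Lipschitz curve $(x,t)$. At almost every point of its parameter interval, either $z=z_t(x)$ has derivative zero or $z$ is a Lebesgue point of $\psi$. The chain rule therefore holds almost everywhere, and gives $dH=gf\,dx+H_t^\top dt$, where
$$H_t=-\psi(z)f(x)\binom1z+\int_{-\infty}^x\Big\{\psi(z_t(y))\binom{\dot f(y)}{f(y)/(1+b)+z_t(y)\dot f(y)}-\nabla\mu(t)f(y)\Big\}dy .$$
The integrand is bounded by $C\kappa(y)$ and has total integral zero. By (F.2),
$$|H_t|\le C(1+|x|)^{q+1}f(x).\tag{6.1}$$

*The remainder as a divergence.* Put $t_i=(a_i,b_i)$ and $V_i=w_iH(\epsilon_i,t_i)/f(\epsilon_i)$. Define $\partial_i^fV=\partial_iV+M_f(\epsilon_i)V$. The functions $V_i$ are locally Lipschitz. Since $\partial_iw_i=0$, the chain rule gives
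$$\partial_i^fV_i=w_i\{g(\epsilon_i,t_i)+e_i\},\qquad|e_i|\le CK_i|\partial_it_i|\le C\gamma K_i.\tag{6.2}$$
Since $H(x,0)=0$, (6.1) also gives
$$|V_i|^2+\sum_{j\ne i}|\partial_jV_i|^2\le C\gamma^2K_i^2(|w_i|^2+|\nabla w_i|^2).\tag{6.3}$$
By (6.2), it remains to prove that $\sum_i\partial_i^fV_i=o_P(W_n)$.

*Evaluation of the off-diagonal terms.* For $i\neq j$,
$$\mathbb E[(\partial_i^fV_i)^\top\partial_j^fV_j]=\mathbb E[(\partial_jV_i)^\top\partial_iV_j].\tag{6.4}$$
For smooth compactly supported functions, integrate by parts in $x_j$, commute $\partial_j$ with $\partial_i^f$, and integrate by parts in $x_i$. Mollification extends (6.4) to compactly supported Lipschitz functions. A cutoff $\chi(x/N)$ with $N\to\infty$ extends it to our $V_i$, because the quantities in (6.2) and (6.3) are square integrable.

The variable $K_i$ is independent of $(w_i,\nabla w_i)$. By (6.3), the sum of (6.4) over $i\ne j$ is at most $C\gamma^2W_n^2$.

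*Evaluation of the diagonal terms.* Let $\omega_n$ be the supremum of $\int g(x,t(x))^2f(x)dx$ over curves $t(\cdot)$ whose coordinates are bounded by $\gamma$ and $\gamma$-Lipschitz. Integrating first in $\epsilon_i$, we obtain
$$\sum_i\mathbb E|\partial_i^fV_i|^2\le C(\omega_n+\gamma^2)W_n^2 .$$

We claim that $\omega_n\to0$. The term $\mu(t)-\mu(0)$ is $O(\gamma)$. The region $|x|>N$ contributes at most $C\int_{|x|>N}(1+|x|)^{2q}f$, which is small for large $N$. On $[-N,N]$, for large $n$, the map $x\mapsto z_{t(x)}(x)$ has derivative at least $1/2$ and is uniformly close to the identity. By a change of variable, replacing $\psi$ there by a continuous $\tilde\psi$ costs at most $C\|\psi-\tilde\psi\|^2_{L^2[-N-1,N+1]}$. For $\tilde\psi$ the claim follows from uniform continuity. This argument also covers a sequence $\psi_n$ converging in $L^2_{\rm loc}$.

Thus $\mathbb E|\sum_i\partial_i^fV_i|^2=o(W_n^2)$. ∎

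### A stability lemma

When $p\zeta^2=o(n)$, choose $r_n$ with $r_n/\sqrt{p/n}\to\infty$ and $\zeta r_n\to0$. Then also $\sqrt p\,r_n\to0$.

**Lemma 6.1.** *Assume (Z.1). Let $\phi$ be $C^1$ with $0\le\phi'\le\ell$, and put $A(u)=\sum\phi'(\epsilon_i-Z_i^\top u)Z_iZ_i^\top$. Suppose that on a set $\Omega$:*

- *$\max_i|Z_i|\le\zeta$, and $A\succeq cnI$ on the ball of radius $r_n$;*
- *the equation $\sum Z_i\phi(\epsilon_i-Z_i^\top u)=0$ has a root $u$ in this ball, with $\sum\phi(\epsilon_i-Z_i^\top u)^2\le Cn$.*

*Then on $\Omega$ the root is Lipschitz with constant $C\sqrt{(p+\ell)/n}$. Each $a_i=Z_i^\top u$ is Lipschitz with constant $C\zeta\sqrt{(p+\ell)/n}+C\sqrt p\,r_n$. Almost everywhere on $\Omega$,*
$$A(u)\nabla u=Z^\top D(I-R)+Q,\tag{6.5}$$
*where $D=\operatorname{diag}(D_i)$, $D_i=\phi'(\epsilon_i-a_i)$, $|R_{ji}|\le\sum_k|u_k|B^{(k)}_{ji}$, $\|R\|\le1$ and $|Q|\le C\sqrt{np}$.*

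*Proof.* For all real $x,y,e$,
$$\{\phi(x)-\phi(x-y-e)\}y\ge\{\phi(x)-\phi(x-y/2)\}y-8\ell e^2.\tag{6.6}$$
This follows from monotonicity if $|e|\le|y|/2$, and from the Lipschitz bound otherwise.

Take $\epsilon,\epsilon'\in\Omega$ at distance $d$, with designs $Z,Z'$ and roots $u,u'$. By (Z.1), $|Z-Z'|\le C\sqrt p\,d$. Put
$$x=\epsilon-Zu,\qquad y=Z(u'-u),\qquad e=\epsilon-\epsilon'-(Z-Z')u'.$$
Then $|e|\le2d$ and $x-y-e=\epsilon'-Z'u'$. Sum (6.6) over the coordinates. By the two estimating equations, the left side is $-\phi(\epsilon'-Z'u')^\top(Z-Z')(u'-u)$. Bounding the right side by means of $A\succeq cnI$, we get
$$C\sqrt{np}\,d\,|u-u'|\ge\tfrac12cn|u-u'|^2-32\ell d^2 .$$
This proves the bound for $u$. The bound for $a_i$ follows from $|a_i-a_i'|\le\zeta|u-u'|+|Z-Z'|r_n$.

By the implicit function theorem, $u$ is locally a $C^1$ function of $(\epsilon,Z)$. Let $J_k$ be the Jacobian of the $k$-th column of $Z$; it is dominated entrywise by $B^{(k)}$. Differentiation gives (6.5), where $R=\sum_ku_kJ_k$ and the $k$-th row of $Q$ is $\phi(x)^\top J_k$. The stated bounds follow from $\|J_k\|\le C$. ∎

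### Proof of Theorem 3.1

Put $u=(\hat\rho-\rho)/\sigma=(Z^\top Z)^{-1}Z^\top\epsilon$, $a_i=Z_i^\top u$ and $b_i=b=|\epsilon-Zu|/\sqrt n-1$. Since $\mathbb E|Z^\top\epsilon|^2\le Cnp$, we have $|u|=O_P(\sqrt{p/n})$. Since $p=o(\sqrt n)$, we also have $b=O_P(n^{-1/2})$.

Let $\Omega_n$ be the event in (Z.2), intersected with $\{|u|\le r_n,\ |b|\le n^{-1/4}\}$. Lemma 6.1 applies with $\phi(x)=x$ and $\ell=1$. It follows that $b$ is $C\sqrt{p/n}$-Lipschitz on $\Omega_n$, and that (S) holds. By (6.5), $|\nabla u|\le C\sqrt{p/n}$. As $\partial_ia_i=Z_i^\top\partial_iu$,
$$\sum_i(|\partial_ia_i|^2+|\partial_ib|^2)\le C\zeta^2p/n\to0 .$$
By the Cauchy–Schwarz inequality, the right side of (2.2) is $o_P(W_n)$.

For admissible weights, $\sum|w_i|(a_i^2+b^2)=O_P(p)=o_P(\sqrt n)$. So (2.1) yields (3.1).

For $w_i=Z_i$ we have $W_n^2\le Cnp$ by (Z.1) and (Z.2). Moreover
$$\Big|\sum Z_i\{\mu(a_i,b)-\mu(0,0)\}\Big|\le C\|Z\|\,(|Zu|+\sqrt n|b|)=O_P(\sqrt{np}).$$
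This proves (3.2). ∎

### Proof of Theorem 3.2

Choose $\delta=o(n^{-1/2})$ with $\zeta^2+p\log n=o(n\delta)$. Let $\varrho_\delta,\varphi_\delta$ be the convolutions of $\varrho,\varphi$ with $k_\delta(x)=(\delta-|x|)^+/\delta^2$. Then
$$\varphi_\delta'(x)=\int k_\delta(x-y)\,d\varphi(y)\le C/\delta,\qquad0\le\varrho_\delta(x)-\varrho(x)\le\delta\int1\{|x-y|\le\delta\}\,d\varphi(y).\tag{6.7}$$
Put $L(u)=\sum\varrho(\epsilon_i-Z_i^\top u)$, and define $L_\delta$ in the same way with $\varrho_\delta$.

*Counting residuals in a strip.* Fix a compact interval $\mathcal J$ of positive $d\varphi$-measure. We claim that, with probability tending to one, the following bounds hold for all $|u|\le r_n$ and all unit vectors $e$:
$$\#\{i:|\epsilon_i-Z_i^\top u-y|\le\delta\}\le Cn\delta\qquad(y\in\mathbb R),$$
$$\#\{i:|e^\top Z_i|\ge c/2,\ |\epsilon_i-Z_i^\top u-y|\le\delta/2\}\ge c'n\delta\qquad(y\in\mathcal J).$$
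Here $c$ is the constant in (Z.3).

We may work on the events in (Z.2) and (Z.3) and assume $\max|\epsilon_i|\le n/2$. Then only $|y|\le n$ matters. Take a net of mesh $n^{-2}$ for $(u,e,y)$; it has at most $\exp(Cp\log n)$ points. It suffices to prove the bounds on the net, with half-widths $2\delta$ and $\delta/4$ respectively and with $c$ in place of $c/2$.

For adapted events $A_i$ with conditional probabilities $q_i$, the process $\exp\{\pm\sum1_{A_i}-(e^{\pm1}-1)\sum q_i\}$ is a supermartingale. In the first count $\sum q_i\le Cn\delta$, because $f$ is bounded. In the second $\sum q_i\ge c''n\delta$, by (Z.3) and the positivity of $f$ near $\mathcal J$. Each failure probability is therefore at most $e^{-cn\delta}$. The claim follows since $p\log n=o(n\delta)$.

*Comparison of the two minimizers.* By the claim and (6.7), on the ball $|u|\le r_n$ the Hessian of $L_\delta$ is at least $cnI$, and $0\le L_\delta-L\le Cn\delta^2$.

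Put $\mu_\delta(a)=\mathbb E\varphi_\delta(\epsilon_1-a)$. The function $a\mapsto\mathbb E\varphi(\epsilon_1-a)$ vanishes at $0$ and has a Lipschitz derivative, equal to $-\lambda$ at $0$. Hence
$$\mu_\delta(0)=O(\delta),\qquad\mu_\delta(a)-\mu_\delta(0)=-\lambda a+O(a^2+\delta|a|).\tag{6.8}$$
The gradient of $L_\delta$ at $0$ is thus $O_P(\sqrt{np}+n\delta)$. So the minimizer $\tilde u$ of $L_\delta$ is $O_P(\sqrt{p/n})$. On the ball,
$$L(u)-L(\tilde u)\ge\tfrac12cn|u-\tilde u|^2-Cn\delta^2 .$$
By convexity, every minimizer of $L$ lies within $C\delta=o(n^{-1/2})$ of $\tilde u$. It suffices to prove the expansion for $\tilde u$.

*Verification of (S).* Let $\Omega_n$ be the event on which the preceding bounds hold and $|\tilde u|\le r_n/2$. Apply Lemma 6.1 with $\phi=\varphi_\delta$ and $\ell=C/\delta$. Since $\zeta^2=o(n\delta)$, condition (S) holds for $a_i=Z_i^\top\tilde u$ and $b_i=0$.

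*Evaluation of the right side of (2.2).* Put $\chi_i=|w_i|K_i$, so that $\mathbb E|\chi|^2=O(n)$. Put also $\omega_j=\{\sum_k(B^{(k)}\chi)_j^2\}^{1/2}$. The $\omega_j$ are predictable and $\sum\omega_j^2\le Cp|\chi|^2$. By (6.5), on $\Omega_n$,
$$\sum_i\chi_i|\partial_ia_i|\le\frac{C\zeta^2}n\Big(\sum_iD_i\chi_i+r_n\sum_jD_j\omega_j\Big)+\frac{C\zeta}n|\chi|\,|Q|.\tag{6.9}$$

Extend $a_i$ as in the proof of Theorem 2.1, and fix all the innovations but $\epsilon_i$. The map $\epsilon_i\mapsto\epsilon_i-a_i$ has derivative at least $1/2$. Also $(1+|x|)f(x)$ is bounded, because its derivative is integrable. A change of variable gives
$$\mathbb E[1_{\Omega_n}D_iK_i\mid\mathcal F_0,\ \epsilon_j,\ j\ne i]\le C\int\varphi_\delta'\le C .$$
Therefore $\sum D_i\chi_i=O_P(n)$ and $\sum D_j\omega_j=O_P(n\sqrt p)$. The right side of (6.9) is $O_P(\zeta^2+\zeta\sqrt p)=o_P(\sqrt n)$.

*Conclusion.* We have $\sum w_i\varphi_\delta(\epsilon_i-a_i)=0$, and $\varphi_\delta\to\varphi$ in $L^2_{\rm loc}$. Theorem 2.1, (6.8) and admissibility give
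$$0=\sum w_i\varphi_\delta(\epsilon_i)-\lambda n\,v^\top\Sigma_n\tilde u+O_P(p+\delta\sqrt{np})+o_P(\sqrt n).$$
Finally, $(\varphi_\delta-\varphi)(\epsilon_1)$ has mean $O(\delta)$ and variance $o(1)$. As the weights are predictable, replacing $\varphi_\delta$ by $\varphi$ costs $o_P(\sqrt n)$. ∎

### Proof of Theorem 3.3

We use a consequence of symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\phi_i$ are independent random $\ell_i$-Lipschitz functions vanishing at $0$, then
$$\mathbb E\sup_{|u|\le r}\Big|\sum_i(\phi_i-\mathbb E\phi_i)(Z_i^\top u)\Big|\le4r\Big(\sum_i\ell_i^2|Z_i|^2\Big)^{1/2}.\tag{6.10}$$

*Localization.* Let $L(u)=\sum\varrho(\epsilon_i-Z_i^\top u)$ with the quantile loss $\varrho$. Let $r=M\sqrt{p/n}$ with $M$ fixed, so that $\zeta r\to0$. On the sphere $|u|=r$ we have $\mathbb E\{L(u)-L(0)\}\ge cnr^2$. By (6.10), the supremum of the centred difference has mean at most $Cr\sqrt{np}$. Hence, with probability at least $1-C/M$, all minimizers lie in the open ball of radius $r$.

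Let $\hat u$ minimize $(L(u),\pm v^\top u,u_1,\dots,u_p)$ lexicographically over the closed ball. The two signs give the extreme values of $v^\top u$ among the minimizers, so it suffices to treat $\hat u$. Since the loss is convex and the other criteria are linear, a local lexicographic minimum is the global one. Put $a_i=Z_i^\top\hat u$ and $I=\{i:\epsilon_i=a_i\}$.

*Conditional independence.* Take a sign pattern $\varsigma\in\{-,0,+\}^n$ with zero set $I_\varsigma$. In $L$, replace each term with $\varsigma_i\ne0$ by the corresponding linear branch of $\varrho$. The lexicographic minimizer $u_\varsigma$ of the new function depends only on $(\epsilon_i)_{i\in I_\varsigma}$.

The two functions agree near any point whose residuals have the pattern $\varsigma$. So $\hat u$ has residual pattern $\varsigma$ if and only if $u_\varsigma$ has, and then $\hat u=u_\varsigma$. Given $(\epsilon_i)_{i\in I_\varsigma}$, this event restricts each remaining error separately to a half-line.

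Let $\mathcal G$ be generated by the residual pattern of $\hat u$ and by $(\epsilon_i)_{i\in I}$. Then $\hat u$ is $\mathcal G$-measurable. Given $\mathcal G$, the $\epsilon_i$ with $i\notin I$ are independent, with laws $F_i$ conditioned on one side of $a_i$.

*An exact decomposition.* Put
$$\psi_i=\tau-1\{\epsilon_i\le0\},\qquad d_i(a)=F_i(a)-\tau,\qquad\chi_i=\frac{d_i^+}\tau+\frac{d_i^-}{1-\tau}.$$
Define $\eta_i$ by
$$\tau-1\{\epsilon_i\le a_i\}=\psi_i-d_i(a_i)+\psi_i\chi_i(a_i)-\eta_i.\tag{6.11}$$
Explicitly,
$$\eta_i=\begin{cases}1\{0<\epsilon_i\le a_i\}-d_i(a_i)1\{\epsilon_i\le0\}/\tau,&a_i\ge0,\\-1\{a_i<\epsilon_i\le0\}-d_i(a_i)1\{\epsilon_i>0\}/(1-\tau),&a_i<0.\end{cases}$$
For fixed $a_i$, this function of $\epsilon_i$ has $F_i$-integral zero on each side of $a_i$. Given $\mathcal G$, the $\eta_i$ with $i\notin I$ are therefore independent and centred, with variances at most $C|a_i|$. The design assumption gives
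$$\mathbb E\Big[\Big(\sum_{i\notin I}w_i\eta_i\Big)^2\,\Big|\,\mathcal G\Big]\le C\Big(\sum|w_i|^3\Big)^{1/2}\Big(\sum|w_i|a_i^2\Big)^{1/2}\le Cnr .$$
The $\chi_i$ are Lipschitz near $0$ and vanish at $0$, and the $\psi_i$ are centred. So (6.10) gives $\sum w_i\psi_i\chi_i(a_i)=O_P(r\zeta\sqrt n)$. Taylor's formula gives $\sum w_id_i(a_i)=nv^\top\hat u+O(nr^2)$.

*Evaluation of the interpolated terms.* Fix all the errors but $\epsilon_i$. Let $u^\pm$ be the lexicographic minimizers when the $i$-th term is replaced by its positive or negative branch, and put $a_i^\pm=Z_i^\top u^\pm$. If $\epsilon_i>a_i^+$ then $\hat u=u^+$, and if $\epsilon_i<a_i^-$ then $\hat u=u^-$. These two implications force $a_i^-\le a_i^+$. They also show that $i\in I$ only if $\epsilon_i\in[a_i^-,a_i^+]$.

The variables
$$\nu_i=\frac{1\{\epsilon_i>\zeta r\}}{\mathbb P(\epsilon_i>\zeta r)}-\frac{1\{\epsilon_i<-\zeta r\}}{\mathbb P(\epsilon_i<-\zeta r)}$$
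are independent, centred and bounded. Since $|a_i^\pm|\le\zeta r$, we have $\mathbb P(i\in I)\le C\,\mathbb E(a_i^+-a_i^-)=C\,\mathbb E[\nu_ia_i]$. Hence
$$\mathbb E\sum_{i\in I}|w_i|\le Cr\,\mathbb E\Big|\sum_i|w_i|\nu_iZ_i\Big|\le Cr\zeta\sqrt n .$$

*Conclusion.* When $\hat u$ is interior, the subgradient condition gives
$$\Big|\sum_i w_i(\tau-1\{\epsilon_i\le a_i\})\Big|\le\sum_{i\in I}|w_i| .$$
Multiply (6.11) by $w_i$ and sum, using $|\eta_i|\le C$ for $i\in I$. We obtain
$$nv^\top\hat u=\sum w_i\psi_i+O_P(\sqrt{nr}+r\zeta\sqrt n+nr^2).$$
As $M$ is arbitrary, this is (3.3). Since $\overline{w^2}\ge c$ and $\max|w_i|\le C\zeta=o(\sqrt n)$, Lindeberg's theorem gives the normal limit. ∎

### Proof of Proposition 3.4

After adjusting $\rho_0$ and $\sigma$, we may take the innovations centred with variance one. Put $\xi_i=(\epsilon_{i-1},\dots,\epsilon_{i-m})^\top$. The nonconstant part of $Z_i$ is $\sigma\sum_l\pi_l\xi_{i-l}$.

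Condition (Z.1) holds for the column of lag $k$ with $B^{(k)}_{ij}=\sigma|\pi_{i-k-j}|$. The spectral density of $Y$ lies between two positive constants, and so do the eigenvalues of $\Sigma$. For bounded $v$, the coefficients of $v^\top Z_i$ on the innovations have bounded $\ell_2$-norm. This bounds $\mathbb Ew_i^4$ and $\mathbb E|\nabla w_i|^2$.

*Verification of (3.4).* First let $w_i=v^\top Z_i$. For a nonconstant column $k$, the sum $\sum_iw_iZ_{ik}$ is an absolutely summable combination of linear and quadratic forms in the innovations. The squared coefficients of each form sum to $O(n)$, so the variance is $O(n)$. For the constant column the variance is at most $Cn(\sum|v_k|)^2\le Cnp$.

Next let $X_i$ be $G_iZ_{ik}$, or $G_iG_i'$ with $G'$ regular. Replace $\epsilon_j$ by an independent copy. By Hölder's inequality, $X_i$ changes by at most $\Delta_{i-j}$ in $L^2$, where $\sum_l\Delta_l\le C$. The Efron–Stein inequality gives
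$$\operatorname{Var}\sum_i X_i\le\sum_j\Big(\sum_i\Delta_{i-j}\Big)^2\le Cn .$$
These bounds prove (3.4).

*Verification of (Z.2).* Taking coordinate vectors in (3.4) gives $\mathbb E|\Sigma_n-\Sigma|^2\le Cp^2/n\to0$.

Each $\xi_i$ is covered by two of $O(n/m)$ consecutive blocks of length $m$. On a block, $\sum(\epsilon_j^2-1)$ has fourth moment at most $Cm^2$. Hence $\mathbb E\max_i|\xi_i|^2\le C\{m+(nm)^{1/4}\}=o(\sqrt n)$. By Minkowski's inequality the same bound holds for $Z_i$, and a suitable $\zeta_n$ exists.

*Admissibility.* The variable $|w_i|$ is bounded by a constant plus boundedly many terms $C(v^\top Z_i)^2$ with $|v|\le1$. Apply the Cauchy–Schwarz inequality to the sums over $\pi_l$. It then suffices to bound $\mathbb E\|n^{-1}\sum y_i\xi_i\xi_i^\top\|$ for $y_i=1+(v^\top\xi_{i-l})^2$, uniformly in $l\in\mathbb Z$ and $|v|\le1$. The $y_i$ have bounded fourth moments.

Put $U_i=\xi_i\xi_i^\top-I$. Then
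$$\operatorname{tr}(U_iU_j)=(\xi_i^\top\xi_j)^2-|\xi_i|^2-|\xi_j|^2+m .$$
Its $L^2$-norm is $O(m^2)$ for $i=j$. For $i\ne j$ it is $O(m)$, by Burkholder's inequality.

For each $i$, all but $6m$ of the matrices $y_jU_j$ are independent of $y_iU_i$. Moreover $|\mathbb Ey_iU_i|\le C$, because $\operatorname{Var}(\xi_i^\top A\xi_i)\le C|A|^2$ for every matrix $A$. Consequently
$$\mathbb E\Big|n^{-1}\sum y_iU_i\Big|^2\le C(1+m^2/n),$$
which gives the required bound.

*Verification of (Z.3).* Put $N=\lceil\sqrt n\rceil$. Some block of $m$ consecutive coefficients $\pi_l$, ending at an index $l_0\le N$, has $\ell_1$-norm at most $Cm/N$. By the recursion for $\pi_l$, the series $(1-\sum_{j\ge1}\rho_jz^j)\sum_{l>l_0}\pi_lz^l$ has $\ell_1$-norm at most $Cm/N$. Multiplying it by $\sum\pi_lz^l$ gives $\sum_{l>N}|\pi_l|\le Cm/N\to0$.

Truncate the filter at lag $N$. Since $\mathbb E\|n^{-1}\sum\xi_i\xi_i^\top\|\le C$, this changes $n^{-1}\sum|v^\top Z_i|$ and its mean by $o_P(1)$, uniformly over unit vectors $v$.

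The truncated vectors split into $N+m$ classes, each consisting of order $\sqrt n$ i.i.d. vectors. Symmetrization and contraction in each class bound the expected uniform deviation by $C(p/\sqrt n)^{1/2}\to0$. The second and fourth moment bounds give $\mathbb E|v^\top Z_1|\ge c$. Thus $\inf_{|v|=1}n^{-1}\sum|v^\top Z_i|\ge c/2$ with probability tending to one. Together with $\Sigma_n\preceq CI$, the Paley–Zygmund inequality for the empirical measure gives (Z.3). ∎

### Proof of Corollary 3.5

Apply Theorem 3.2 to $\Sigma^{-1}v$. By (3.4), $|\Sigma_n\Sigma^{-1}v-v|=O_P(\sqrt{p/n})$. The proof of Theorem 3.2 gave $\sqrt n|\check\rho-\rho|=O_P(\sqrt p)$. So replacing $\Sigma_n\Sigma^{-1}v$ by $v$ costs $O_P(p/\sqrt n)$. The martingale central limit theorem applies, by (3.4) and the bounded fourth moments. ∎

### Proof of Theorem 4.1

Define the efficient central sequence
$$\mathcal V_n=-\frac1{\sigma\sqrt n}\sum_{i=1}^n\{g_iM_f(\epsilon_i)+s_iN_f^\perp(\epsilon_i)\}.$$

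*Effect of the estimation.* We work under $P_{0,0}$. The vector $\beta$ is bounded, so $g_i$ and $s_i$ are admissible. By (3.4), $|\overline{gZ}|+|\bar s|=O_P(\sqrt{p/n})$. The first coordinate of $\overline{gZ}$ is $\bar g$.

Apply (3.1) to $(g_i,M_f)$ and to $(s_i,N_f^\perp)$, noting that $\mathbb E[N_f^\perp M_f]=0$. The linear terms are $O_P(p/\sqrt n)$. So replacing $\epsilon_i$ by $\hat\epsilon_i$ changes $\mathcal V_n$ by $o_P(1)$.

Next, $\hat g_i=g_i-Z_i^\top\Sigma_n^{-1}\overline{gZ}$ and $\hat s_i=s_i-\bar s$. By (3.2) and (3.1),
$$\Big|n^{-1/2}\sum Z_iM_f(\hat\epsilon_i)\Big|=O_P(\sqrt p),\qquad n^{-1/2}\sum N_f^\perp(\hat\epsilon_i)=O_P(1).$$
Replacing the weights therefore costs $O_P(p/\sqrt n)$. By (3.4), the squared denominator of $T_n$ is $n\{\sigma^2\tau_n^2+o_P(1)\}$. Hence
$$T_n=\mathcal V_n/\tau_n+o_P(1).\tag{6.12}$$

*Local asymptotic normality.* We use the following standard result (Swensen, 1985, Lemma 1; Drost, Klaassen and Werker, 1997, Section 2). Let $f$ be positive with finite Fisher information for location and scale. Let $x_i,y_i$ be predictable with bounded fourth moments, and put
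$$\ell_i=-\{x_iM_f(\epsilon_i)+y_iN_f(\epsilon_i)\}.$$
Suppose that the average conditional variance of the $\ell_i$ tends in probability to a constant $\omega^2$. Then shifting the innovations by $x_i/\sqrt n$ and rescaling them by $1+y_i/\sqrt n$ gives the log-likelihood ratio $n^{-1/2}\sum\ell_i-\omega^2/2+o_P(1)$, and the linear term tends in law to $\mathcal N(0,\omega^2)$.

Write $\theta=(\theta',\theta'')$, and take $\sigma x_i=\theta'^\top Z_i+hG_i$ and $\sigma y_i=\theta''+hS_i$. Pass to subsequences along which all the variances and covariances converge. Proposition 3.4 verifies the assumptions, and the martingale central limit theorem gives joint normality with $\mathcal V_n$.

Since $\mathbb Eg_1Z_1=0$ and $\mathbb Es_1=0$, the covariance of $\mathcal V_n$ with the linear term is $h\tau_n^2$. Le Cam's third lemma and (6.12) give (4.1).

*Optimality.* Let $e_1$ be the coordinate vector of the intercept, and put
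$$\theta^*=\theta+h\,(\beta-c_f\,\mathbb ES_1\,e_1,\ \mathbb ES_1).$$
This sequence is bounded. The linear terms for $P_{h,\theta}$ and $P_{0,\theta^*}$ differ by exactly $h\mathcal V_n$, and $\mathcal V_n$ is uncorrelated with the second of them. Thus
$$\log\frac{dP_{h,\theta}}{dP_{0,\theta^*}}=h\mathcal V_n-\frac{h^2\tau_n^2}2+o_P(1),$$
and $\mathcal V_n/\tau_n$ is asymptotically standard normal under $P_{0,\theta^*}$. The Neyman–Pearson lemma for this pair of laws gives the upper bound. ∎

## Appendix

We check $(F_q)$ for the usual densities. The bounds below are preserved by changes of location and scale.

*Normal density.* Condition (F.1) is clear. We have $\kappa(y)\le C(1+|y|)^{q+2}f(y)$, and Gaussian tail integration lowers the power by one. This gives (F.2). The scores satisfy the growth bound of Theorem 4.1 with $q=2$.

*Laplace and logistic densities.* Here $f(x)\asymp e^{-c|x|}$ and $|\dot f|\le Cf$. The measure $|d\dot f|$ is at most $Cf(x)dx$, plus one atom in the Laplace case. Both conditions follow for every $q$. The scores satisfy the growth bound with $q=1$.

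*Student density with $\nu$ degrees of freedom.* Here $f(x)\asymp(1+|x|)^{-\nu-1}$, $|\dot f|\le Cf/(1+|x|)$ and $|\ddot f|\le Cf/(1+x^2)$. So $(F_q)$ holds for $\nu>2q+2$. Both scores are bounded, and Theorem 4.1 applies for $\nu>8$.
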